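\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Minimum-Energy Offline Transmission with Arbitrary Deadlines in $O(n\log n)$ Time over Time-Varying Channels with Circuit Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the complexity of minimum-energy offline scheduling of divisible packets on a single link, when deadlines need not follow the order of arrival. The channel gain, circuit power and peak rate may vary with time, transmit power follows the Shannon formula, and switching the transmitter on or off is free. We give a deterministic algorithm that finds an exactly optimal schedule in $O(n\log n)$ time, where $n$ counts packets and epochs. The bound holds on a real RAM with logarithmic-size index words, given the energy-efficiency maximizing water level and the logarithmic gain of each epoch. It extends to all convex costs whose water-filling rules are piecewise affine in a common level, with boundedly many pieces. The time-invariant case is the speed scaling problem of Yao, Demers and Shenker, for which the best earlier bound known to us is $O(n^2)$. For unsorted inputs, a matching $\Omega(n\log n)$ lower bound holds for algebraic computation trees.
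\end{abstract}

\section{Introduction}

A battery powered radio saves energy by transmitting slowly and by waiting for a good channel, and packet deadlines limit its freedom to do either. The optimal offline schedule resolves this conflict and is the benchmark for online schemes. It was found for a common deadline in \cite{Uysal}, for individual deadlines in \cite{Zafer,Chen}, and for time-varying channels in \cite{Wang}. Nan, Chen, Wang and Ni \cite{Nan} added non-ideal circuit power. They showed that each epoch is off, partly on at an energy-efficiency (EE) maximizing rate, or fully on, and they proposed a ``water-tautening'' procedure for the water levels.\footnote{The linear bound stated in \cite{Nan} counts the instants met in one scan. The scan restarts after every change of level, so increasing arrivals with a common deadline cause quadratically many visits.} All these formulations confine the cumulative departures between two curves. For constraints of this form, $O(n\log n)$ algorithms are known for linear and quadratic costs \cite{Vidal,Schoot}.

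Two curves describe the constraints only for first-in first-out (FIFO) service. They no longer suffice once an urgent packet can overtake a delay-tolerant one \cite{Zhou}. Every time interval then has its own constraint, and the known algorithms are much slower. On a time-invariant channel this is the speed scaling problem of Yao, Demers and Shenker \cite{YDS}, whose algorithm takes $O(n^3)$ time in its direct implementation. The bound was lowered to $O(n^2\log n)$ in \cite{LYY06} and to $O(n^2)$ in \cite{LYY17,SSS}. Near-linear time is available when the rates come from a given finite list \cite{LYY17}, since the list supplies the thresholds on which to divide the problem. Time-varying prices and speed limits were handled in polynomial time in \cite{AKOR}. We know of no earlier subquadratic exact algorithm for continuous rates and arbitrary deadlines, even without fading or circuit power.

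In this paper, we show that arbitrary deadlines, fading and circuit power together can be handled in $O(n\log n)$ time. The result holds in the model of Section~II, and it is optimal for unsorted inputs. The algorithm solves the two halves of the horizon separately and merges the solutions. We prove that a merge needs only the constraints of intervals through the midpoint. We then show that a merge of $k$ epochs, with $m$ packets crossing the midpoint, takes $O(k+(m+1)\log n)$ time. An epoch takes part in logarithmically many merges and pays a constant for each. A packet is a crossing packet in at most one merge and pays a logarithm once.

Several tools come from earlier work. Splitting at a water level is the decomposition method of Fujishige \cite{Fuj} and Groenevelt \cite{Gro}, used for speed scaling in \cite{LYY06,LYY17,SSS}. Turning the solutions of two halves into bounds on the variables is the idea of Vidal, Gribel and Jaillet \cite{Vidal} for nested constraints. Our treatment of a single chain, and the replacement of blocks by summaries, follow ideas of Kolmogorov, Pock and Rolinek \cite{KPR}. One of our pivot rules adapts the search of sorted matrices by Frederickson and Johnson \cite{FJ}. The new parts are the merge rule for arbitrary windows and the algorithm that carries it out within the stated time.

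Section~II gives the models. Section~III treats the time-invariant channel, and Section~IV the time-varying channel. Section~V gives the lower bound, and Section~VI concludes. Proofs are in the Appendix.

\section{System Models}

\subsection{Packet Arrivals and Deadlines}

The arrival, deadline and channel changing instants divide the horizon into epochs $V=\{1,\ldots,N\}$ of lengths $L_i>0$. There are $M$ packets, all known in advance. Packet $j$ has size $p_j>0$ and must be sent within its \emph{window} $I_j$, a nonempty interval of epochs. Packets are divisible and may be interrupted. Windows may overlap or nest in any way. Put $n=N+M$ and $G=\sum_jp_j$. If the instants are given unsorted, the epochs and windows are formed in $O(n\log n)$ time.

Let $x_i\ge0$ be the amount of data sent in epoch $i$. For $S\subseteq V$, write
\[
x(S)=\sum_{i\in S}x_i,\qquad W(S)=\sum_{j:\,I_j\subseteq S}p_j .
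\]
The function $W$ is supermodular: $W(S\cup T)+W(S\cap T)\ge W(S)+W(T)$. It is also additive over the maximal intervals of $S$.

By the feasibility theorem for preemptive scheduling \cite{Horn}, the packets can be delivered with epoch totals $x$ if and only if $x(S)\ge W(S)$ for all $S$ and $x(V)=G$. In that case earliest-deadline-first service delivers them, and it is computed in $O(n\log n)$ time. With $f_i(x_i)$ denoting the energy spent in epoch $i$, the problem is
\begin{equation}\label{P}
\min\ \sum_{i\in V}f_i(x_i)\quad\text{s.t.}\quad x(S)\ge W(S)\ \ \forall S\subseteq V,\quad x(V)=G,\quad 0\le x_i\le\bar x_i .
\end{equation}

\subsection{Transmit and Circuit Power}

In epoch $i$, a rate $r\le R_i$ needs transmit power $P_i(r)=(e^r-1)/|h_i|^2$, where $h_i\ne0$. The circuit draws $\rho_i\ge0$ while on and nothing while off. Thus $\bar x_i=L_iR_i$ and
\begin{equation}\label{cost}
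f_i(x)=\min\{\ell\,(P_i(r)+\rho_i):\ r\ell=x,\ 0\le\ell\le L_i,\ 0\le r\le R_i\}.
\end{equation}
Let $e^{\eta_i}$ be the infimum of $(P_i(r)+\rho_i)/r$ over $0<r\le R_i$. Let $r_i^{ee}$ be its minimizer, with $r_i^{ee}=0$ if $\rho_i=0$. As in \cite{Nan}, $f_i$ is convex and the minimum in \eqref{cost} is attained at $r=\max\{r_i^{ee},x/L_i\}$. If there is no peak limit, we take any $R_i$ that exceeds $G/L_i$ and the unconstrained EE-maximizing rate.

We use only the following property of the costs.

\begin{assumption}
There are a nondecreasing price $w(u)$ and nondecreasing, right-continuous, piecewise affine \emph{responses} $\phi_i(u)$, each with $O(1)$ breakpoints, such that:
\begin{itemize}
\item $\phi_i(u)=0$ for all small $u$, and $\phi_i(u)=\bar x_i$ for all large $u$;
\item every $x\in[\phi_i(u-),\phi_i(u)]$ minimizes $f_i(x)-w(u)x$ over $[0,\bar x_i]$.
\end{itemize}
\end{assumption}

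The costs \eqref{cost} satisfy Assumption~1 with $w(u)=e^u$. Indeed, minimizing $\ell\,[P_i(r)+\rho_i-e^ur]$ over $r$ and then over $\ell$ gives
\begin{equation}\label{resp}
\phi_i(u)=\begin{cases}0,&u<\eta_i,\\ L_i\min\{R_i,\ u+\log|h_i|^2\},&u\ge\eta_i,\end{cases}
\end{equation}
and every on-time $\ell$ is optimal at $u=\eta_i$. Convex piecewise linear or piecewise quadratic costs with $O(1)$ pieces satisfy it with $w(u)=u$. The piecewise linear case covers finite rate tables.

The responses are part of the input. For \eqref{resp}, this means that $\eta_i$ and $\log|h_i|^2$ are evaluated once per epoch. We count additions, subtractions, multiplications, divisions and comparisons of reals, and the usual operations on $O(\log n)$-bit integers, at unit cost. Reals are never rounded to integers.

\section{Time-Invariant Channel}

On a time-invariant channel without a peak limit, $f_i(x)=L_iQ(x/L_i)$ for one convex nondecreasing function $Q$ on $[0,\infty)$, which includes the circuit power. The load $L_i\theta$ minimizes $f_i(x)-Q'_+(\theta)x$, where $Q'_+$ is the right derivative. We can therefore use the responses $\phi_i(\theta)=L_i\theta$ on $[0,G/\min_iL_i]$. This section allows any nondecreasing affine responses, as Section~IV will need them.

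\subsection{Water Levels and Optimality Conditions}

A \emph{system} consists of:
\begin{itemize}
\item a finite set $V$ and a family $\F$ of subsets that contains $\emptyset$ and $V$ and is closed under union and intersection;
\item a supermodular function $W$ on $\F$ with $W(\emptyset)=0$;
\item continuous nondecreasing responses $\phi_i$ on a range $[\lambda,\mu]$, where $\lambda<\mu$.
\end{itemize}
In a \emph{packet system}, $\F$ contains all subsets and $W$ comes from packets as in Section~II-A.

The \emph{overload} of $S\in\F$ at level $\theta$ is
\[
E_\theta(S)=W(S)-\sum_{i\in S}\phi_i(\theta).
\]
By supermodularity its maximizers are closed under intersection. Let $S(\theta)$ be the smallest one.

We call $u\in[\lambda,\mu]^V$ \emph{balanced} if the loads $x_i=\phi_i(u_i)$ satisfy:
\begin{itemize}
\item[(B1)] $x(S)\ge W(S)$ for all $S\in\F$;
\item[(B2)] for each $\theta\in[\lambda,\mu]$, the set $\{i:u_i>\theta\}$ is in $\F$ and satisfies (B1) with equality.
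\end{itemize}

\begin{lemma}\label{levels}
(i) There is a unique $v\in[\lambda,\mu]^V$ with $S(\theta)=\{i:v_i>\theta\}$ for all $\theta\in[\lambda,\mu)$. We call $v$ the \emph{canonical levels}.
(ii) If $\emptyset$ maximizes $E_\mu$, then $v$ is balanced.
(iii) If $V$ maximizes $E_\lambda$, then every balanced vector has $x(V)=W(V)$.
\end{lemma}

\begin{lemma}\label{opt}
In a packet system, suppose that $\phi_i(\theta)$ minimizes $f_i(x)-w(\theta)x$ for all $i$ and $\theta$, with $w$ nondecreasing. If $u$ is balanced and $x(V)=G$, then $x$ solves \eqref{P}.
\end{lemma}

\begin{IEEEproof}
See Appendix~A for both lemmas.
\end{IEEEproof}

These are forms of the standard optimality conditions \cite{Fuj,Gro}. They reduce \eqref{P} to finding a balanced vector.

\subsection{Merging Two Schedules}

Split $V$ into adjacent intervals $V_1$ and $V_2$. A packet is \emph{inner} if its window lies in one of them, and \emph{crossing} otherwise. Suppose that each half, with its inner packets, already has a balanced vector. Let $u^0$ be their concatenation.

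Define the \emph{merge system} on $V$ as follows. Its sets consist of the last $a\ge0$ epochs of $V_1$ and the first $b\ge0$ epochs of $V_2$. Its function $W$ counts all packets. Its responses are
\begin{equation}\label{raised}
\tilde\phi_i(\theta)=\phi_i(\max\{\theta,u_i^0\}).
\end{equation}

\begin{lemma}\label{merge}
If $v$ is balanced for the merge system, then $u_i=\max\{u_i^0,v_i\}$ is balanced for the packet system on $V$.
\end{lemma}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

Lemma~\ref{merge} says that the old loads, used as lower bounds, enforce every constraint away from the midpoint. The inner packets remain free to move between epochs.

The merge system has a simple form. Number the elements of each half outward from the midpoint, giving a left chain $1,\ldots,A$ and a right chain $1,\ldots,B$. A crossing packet lies in the set $(a,b)$ exactly when $a\ge a_j$ and $b\ge b_j$, for a \emph{corner} $(a_j,b_j)$. An inner packet lies in it exactly when its outermost epoch does, so its size can be subtracted from the response of that epoch. Calling the resulting responses $\psi^L_i$ and $\psi^R_i$, we obtain
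\begin{equation}\label{two}
E_\theta(a,b)=\sum_{j:\,a_j\le a,\ b_j\le b}p_j-\sum_{i\le a}\psi_i^L(\theta)-\sum_{i\le b}\psi_i^R(\theta),
\end{equation}
where only crossing packets appear in the first sum.

We call any system of the form \eqref{two} a \emph{two-chain system}. One coordinate of a corner may be zero. We refer to $a$ as the row and $b$ as the column.

\subsection{Optimal Transmission Schedule}

For affine $\phi_i$, each response \eqref{raised} has at most one breakpoint, namely $u_i^0$. The next two lemmas solve the merge system. The first shrinks it, and the second searches what remains.

\begin{lemma}\label{compress}
Consider a two-chain system with $k\le n$ elements and $m$ packets. Suppose that each response is piecewise affine with at most one breakpoint, and that the breakpoints are given in sorted order. In $O(k+m)$ time, one can construct a two-chain system with $O(m+1+k/\log n)$ elements, $m$ packets, and $O(k)$ breakpoints stored in a sorted array for each response. Its canonical levels yield the original ones in $O(k)$ time. The construction uses a table computed once in $O(n)$ time.
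\end{lemma}

\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\begin{lemma}\label{search}
Consider a two-chain system with $\sigma$ elements and packets in total. Suppose that its responses are piecewise affine, stored in sorted arrays, with $K$ breakpoints in total. Its canonical levels can be computed in $O(K+\sigma\log(2+\sigma+K))$ time.
\end{lemma}

\begin{IEEEproof}
See Appendix~E.
\end{IEEEproof}

The main difficulty in Lemma~\ref{search} is that the levels are not known in advance, so it is unclear where to divide. The proof finds the thresholds in an implicit sorted matrix, whose row $a$ lists the levels of the right chain when the left index is held at $a$. Algorithm~1 puts the pieces together.

\begin{algorithm}[h]
\caption{Water-Level Merging}
\begin{algorithmic}[1]
\Function{MergeLevels}{$V$ and the packets with windows in $V$}
\If{$V=\{i\}$}
\State \Return the least $u_i\in[\lambda,\mu]$ with $\phi_i(u_i)\ge W(\{i\})$
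\EndIf
\State split $V$ into halves $V_1,V_2$
\State $u^0\gets$ \Call{MergeLevels}{$V_1$} concatenated with \Call{MergeLevels}{$V_2$}
\State form the two-chain system \eqref{two} and shrink it by Lemma~\ref{compress}
\State solve it by Lemma~\ref{search}, and recover the canonical levels $v$ of \eqref{two}
\State \Return $u=\max\{u^0,v\}$, with the epochs sorted by $u_i$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{static}
Suppose that a packet system has affine responses and that $\emptyset$ maximizes $E_\mu$. Algorithm~1 returns a balanced vector in $O(n\log n)$ time. In particular, on a time-invariant channel without a peak limit, it solves \eqref{P} in $O(n\log n)$ time, for all convex nondecreasing $Q$ at once.
\end{theorem}

\begin{IEEEproof}
See Appendix~F.
\end{IEEEproof}

With $Q(r)=r^\alpha$ and $\alpha>1$, Theorem~\ref{static} computes the optimal speed scaling schedule of \cite{YDS} for $M$ jobs in $O(M\log M)$ time, since there $N\le2M$.

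\section{Generalization to Time-Varying Channel}

On a time-varying channel, the responses \eqref{resp} bend and jump at different levels. We reduce this case to affine responses in two steps.

First we remove the jumps. Let $\kappa_1<\cdots<\kappa_q$ be all the breakpoints, so that $q=O(N)$. For $t=1,\ldots,q$, set
\begin{equation}\label{stretch}
\hat\phi_i(2t-2)=\phi_i(\kappa_t-),\qquad \hat\phi_i(2t-1)=\phi_i(\kappa_t),\qquad \hat u(2t-2)=\hat u(2t-1)=\kappa_t .
\end{equation}
Interpolate $\hat\phi_i$ and $\hat u$ linearly between consecutive integers. Then $\hat\phi_i$ is continuous and nondecreasing on $[0,2q-1]$, and it rises from $0$ to $\bar x_i$. By Assumption~1, $\hat\phi_i(\theta)$ minimizes $f_i(x)-w(\hat u(\theta))x$. Its value at an integer takes $O(1)$ time to compute, so it need not be tabulated. For \eqref{resp}, the interval inserted at $\eta_i$ describes the on-off transmissions of epoch $i$.

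Next we bisect the range. Call a system \emph{bracketed} if $V$ maximizes $E_\lambda$ and $\emptyset$ maximizes $E_\mu$. Given $\theta\in(\lambda,\mu)$ and a maximizer $H$ of $E_\theta$, define two smaller packet systems:
\begin{itemize}
\item The \emph{upper system} has the epochs $H$, the packets with $I_j\subseteq H$, and the range $[\theta,\mu]$.
\item The \emph{lower system} has the epochs $V\setminus H$, the other packets with windows $I_j\setminus H$, and the range $[\lambda,\theta]$.
\end{itemize}
In both, the windows are nonempty intervals of the remaining epochs.

\begin{lemma}\label{split}
Given the values $\phi_i(\theta)$, a maximizer $H$ of $E_\theta$ in a packet system can be found in linear time. If the system is bracketed, so are its upper and lower systems, and their balanced vectors concatenate to a balanced vector.
\end{lemma}

\begin{IEEEproof}
See Appendix~G.
\end{IEEEproof}

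\begin{algorithm}[h]
\caption{Scheduling over a Time-Varying Channel}
\begin{algorithmic}[1]
\State sort the breakpoints and use the responses \eqref{stretch} on $[0,2q-1]$
\State \textbf{if} $\max_SE_{2q-1}(S)>0$ \textbf{then} report infeasibility and stop
\While{some nonempty system has a range with $\mu-\lambda>1$}
\State replace it by its upper and lower systems at $\theta=\lfloor(\lambda+\mu)/2\rfloor$
\EndWhile
\State run Algorithm~1 on each nonempty system, obtaining the levels $u_i$
\State send $x_i=\hat\phi_i(u_i)$ in epoch $i$, serving the earliest deadline first
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Under Assumption~1, Algorithm~2 finds an optimal solution of \eqref{P}, or correctly reports infeasibility, in deterministic $O(n\log n)$ time. In particular, this holds for the costs \eqref{cost} with arbitrary windows, channel gains, circuit powers and peak rates.
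\end{theorem}

\begin{IEEEproof}
See Appendix~H.
\end{IEEEproof}

For \eqref{cost}, an epoch with $x_i>0$ is then operated at the rate $r_i=\max\{r_i^{ee},x_i/L_i\}$ for a time $x_i/r_i$.

\section{Optimality of the Running Time}

The next result is a simple consequence of Ben-Or's theorem \cite{BenOr}. It shows that the bounds above cannot be improved in general.

\begin{theorem}\label{lower}
Suppose that arrival times and deadlines are given as unsorted real numbers. An algebraic computation tree that outputs an optimal schedule for $M$ packets, as a list of constant-rate intervals in any order, needs $\Omega(M\log M)$ steps. This holds even for a time-invariant Shannon channel without circuit power.
\end{theorem}

\begin{IEEEproof}
See Appendix~I.
\end{IEEEproof}

Here $n=\Theta(M)$. For a fixed input size, the integer operations of our algorithms depend only on the outcomes of real comparisons. The algorithms therefore unfold into algebraic computation trees, and the upper and lower bounds match.

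\section{Conclusion}

We showed that the minimum-energy offline schedule of a single link can be computed in $O(n\log n)$ time with arbitrary deadlines, a time-varying channel and non-ideal circuit power. For unsorted inputs this is optimal among algebraic computation trees, and it settles the complexity of single-processor speed scaling in that model. The bounds count arithmetic operations, and the algorithms have not been evaluated numerically. It remains open whether linear time is possible for arbitrary windows when the epochs are given in order.

\appendix

\subsection{Proofs of Lemmas~\ref{levels} and~\ref{opt}}

\emph{Lemma~\ref{levels}(i).} Let $\theta<\theta'$, $S=S(\theta)$ and $S'=S(\theta')$. Monotonicity of the responses and supermodularity give
\[
E_{\theta'}(S')-E_{\theta'}(S\cap S')\le E_\theta(S')-E_\theta(S\cap S')\le E_\theta(S\cup S')-E_\theta(S)\le0 .
\]
Hence $S\cap S'$ maximizes $E_{\theta'}$, and $S'\subseteq S$.

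As $\theta'$ decreases to $\theta$, the set $S(\theta')$ is eventually constant. By continuity this constant set maximizes $E_\theta$, so it equals $S(\theta)$. We can therefore take $v_i$ to be the least $\theta<\mu$ with $i\notin S(\theta)$, or $\mu$ if there is none. Uniqueness is clear.

\emph{Lemma~\ref{levels}(ii).} Let $\nu_1>\cdots>\nu_d$ be the distinct values of $v$. Put $S_0=\emptyset$ and $S_t=\{i:v_i\ge\nu_t\}$. The set $S_{t-1}$ maximizes $E_{\nu_t}$, by (i) if $\nu_t<\mu$ and by hypothesis if $\nu_t=\mu$.

If $\nu_t>\lambda$, then $S_t=S(\theta)$ for $\theta$ slightly below $\nu_t$, so $S_t$ also maximizes $E_{\nu_t}$. Thus $x(S_t\setminus S_{t-1})=W(S_t)-W(S_{t-1})$ for such $t$, which proves (B2).

For $S\in\F$, compare $T=(S\cap S_t)\cup S_{t-1}$ with $S_{t-1}$ at level $\nu_t$. This gives
\[
x\big(S\cap(S_t\setminus S_{t-1})\big)\ge W(T)-W(S_{t-1})\ge W(S\cap S_t)-W(S\cap S_{t-1}).
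\]
Summing over $t$ proves (B1).

\emph{Lemma~\ref{levels}(iii).} Let $H=\{i:u_i>\lambda\}$. By (B2) and $E_\lambda(H)\le E_\lambda(V)$,
\[
x(V)=W(H)+\sum_{i\notin H}\phi_i(\lambda)\le W(V).
\]
The reverse inequality is (B1).

\emph{Lemma~\ref{opt}.} The vector $x$ is feasible. Define $\nu_t$ and $S_t$ from $u$ as above. For any feasible $y$, summation by parts and $y(V)=x(V)$ give
\[
\sum_i\big(f_i(y_i)-f_i(x_i)\big)\ge\sum_iw(u_i)(y_i-x_i)=\sum_{t<d}\big(w(\nu_t)-w(\nu_{t+1})\big)\big(y(S_t)-x(S_t)\big).
\]
Each term is nonnegative, because $y(S_t)\ge W(S_t)=x(S_t)$ for $t<d$.

\subsection{Proof of Lemma~\ref{merge}}

Let $W^0$ count only the inner packets, and put $x_i^0=\phi_i(u_i^0)$. Since $W^0$ is additive over the two halves, $u^0$ is balanced for $W^0$ on all subsets of $V$. The new loads satisfy
\[
x_i=\phi_i(u_i)=\tilde\phi_i(v_i)\ge x_i^0 .
\]

It suffices to check (B1) for intervals. An interval that meets both halves belongs to the merge system, where (B1) holds. An interval $S$ within one half has $x(S)\ge x^0(S)\ge W^0(S)=W(S)$.

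For (B2), fix $\theta$ and put $C=\{i:v_i>\theta\}$ and $H=\{i:u_i^0>\theta\}$. Then $\{i:u_i>\theta\}=C\cup H$ and $x(C)=W(C)$. On $H\setminus C$ we have $v_i\le\theta<u_i^0$, and hence $x_i=x_i^0$. Therefore
\[
x(H\setminus C)=x^0(H)-x^0(H\cap C)\le W^0(H)-W^0(H\cap C)\le W(C\cup H)-W(C).
\]
The last step holds because an inner packet that lies in $H$ but not in $C$ is counted on the right. Thus $x(C\cup H)\le W(C\cup H)$, and (B1) gives equality.

\subsection{Two Subroutines}

We use two published algorithms. Medians and weighted medians can be found in linear time \cite{BFPRT}. Also, starting from $\{0,\ldots,k\}$, any sequence of deletions of nonzero elements and queries for the last remaining element at or before a given position takes $O(k+\text{number of operations})$ time. This is set union on a path \cite{GT}.

\begin{lemma}\label{array}
Starting from an empty list whose final length is known, the following operations take $O(1)$ amortized time each: append a number; add any number to all entries; add a nonnegative number to a prefix; report the position and value of the last maximal entry.
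\end{lemma}

\begin{IEEEproof}
Discard an entry as soon as an earlier entry is strictly larger. No operation can undo this relation. The kept entries are nondecreasing, and the last of them is the entry to report. Store its value and the differences between consecutive kept entries.

An append or a global addition takes constant time. For a prefix addition, find the last kept entry of the prefix by \cite{GT}. If it is the last kept entry overall, raise the stored value. Otherwise, decrease the difference that follows it. While this difference is negative, discard the next kept entry and add the following difference to it. If the last kept entry is discarded, update the stored value instead and stop. Each entry is discarded at most once.
\end{IEEEproof}

The proof uses only addition, subtraction and comparison. It therefore also applies to pairs of numbers in lexicographic order.

A \emph{single chain} is a system \eqref{two} with one chain and no packets. Write its responses as $\psi_1,\ldots,\psi_k$. Put $\omega=\lceil\log_2(n+1)\rceil$, and tabulate the highest set bit of every $\omega$-bit word in $O(n)$ time.

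\begin{lemma}\label{chain}
The canonical levels of a single chain can be found in $O(k)$ time in either of two cases: (a) all responses are affine; (b) $k\le\omega$, each response is piecewise affine with at most one breakpoint, and the order of these breakpoints is known.
\end{lemma}

\begin{IEEEproof}
Put $z_{k+1}=0$ and $z_i=\psi_i+\min\{0,z_{i+1}\}$. Then
\[
z_i(\theta)=\min_{a\ge i}\sum_{t=i}^a\psi_t(\theta),
\]
which is continuous and nondecreasing. Element $i$ lies in $S(\theta)$ if and only if $z_1(\theta),\ldots,z_i(\theta)$ are all negative. Let $\zeta_i$ be the least $\theta$ with $z_i(\theta)\ge0$, or $\mu$ if there is none. The level of element $i$ is then $\min_{t\le i}\zeta_t$.

Process $i=k,\ldots,1$. Store the current function by its rightmost affine piece and its breakpoints with their changes of slope. Adding $\psi_i$ updates that piece and inserts at most one breakpoint. If $z_i(\mu)<0$, taking the minimum with zero changes nothing. Otherwise, delete the largest breakpoint as long as $z_i\ge0$ there, updating the rightmost piece each time. Then $\zeta_i$ lies on this piece. Set the function to zero from $\zeta_i$ on, inserting $\zeta_i$ as a breakpoint if it is interior.

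There are $O(k)$ insertions, deletions and queries for the largest breakpoint. Each $\zeta_i$ is largest when inserted, so these breakpoints can be kept on a stack. In case (a) there are no others. In case (b), keep the others in an $\omega$-bit mask indexed by rank. Every operation then takes constant time.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{compress}}

Cut each chain after every element whose index is a multiple of $\omega$ or is that chain's coordinate of a corner. This gives $O(m+1+k/\omega)$ blocks of at most $\omega$ elements. One pass through the sorted breakpoints gives their order within every block. We replace each block by two elements.

Consider a block $s+1,\ldots,t$ of the left chain; the right chain is symmetric. Put $\Psi_a=\sum_{i=s+1}^a\psi_i^L$ for $s\le a\le t$. The two new elements have, in outward order, the responses
\[
\psi'=\min_{s\le a\le t}\Psi_a,\qquad \psi''=\Psi_t-\psi'=\max_{s\le a\le t}(\Psi_t-\Psi_a).
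\]
Both are continuous and nondecreasing. Corners in row $t$ are attached to the second element.

Compute the canonical levels $y_i$ of the block, viewed as a single chain, by Lemma~\ref{chain}(b). For $\theta<\mu$, the smallest minimizer $a^*$ of $\Psi_a(\theta)$ satisfies $a^*\ge i$ exactly when $y_i>\theta$. Hence
\[
\psi'(\theta)=\sum_{i:\,y_i>\theta}\psi_i^L(\theta),\qquad \psi''(\theta)=\sum_{i:\,y_i\le\theta}\psi_i^L(\theta).
\]
Their breakpoints are among the old breakpoints and the $y_i$, and the $y_i$ are monotone in $i$. Merging these two sorted lists and sweeping through them builds both arrays in $O(t-s)$ time.

Now fix $\theta<\mu$. Let $E$ and $E'$ be the overloads before and after this one replacement. The rows strictly between $s$ and $t$ have been replaced by a single row $*$, with $E'(*,b)=E(s,b)-\Psi_{a^*}$. All other rows keep their values. No corner lies strictly between rows $s$ and $t$, so $E(a,b)\ge E(s,b)-\Psi_a$ for $s\le a\le t$, with equality for $a<t$. Consequently,
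\begin{equation}\label{sandwich}
E(a,b)\le E'(*,b)\le E(a^*,b)\qquad(s\le a<t),
\end{equation}
and the first inequality is strict if $a<a^*$.

For each $b$, the maximum over rows $s$ through $t$ is therefore unchanged. An element is outside the smallest maximizer exactly when some maximizer omits it. It follows that every element outside the block keeps its level.

For the elements in the block, consider the row of the smallest maximizer of $E'$.
\begin{itemize}
\item If it is at most $s$, the same set maximizes $E$, so the whole block is omitted.
\item If it is at least $t$, then by \eqref{sandwich} no maximizer of $E$ has a row below $t$, so the whole block is included.
\item If it is $*$, then by \eqref{sandwich} some maximizer of $E$ has row $a^*$ and none has a smaller row.
\end{itemize}
Thus, if $v'$ and $v''$ are the levels of the two new elements,
\[
v_i=\max\{v'',\min\{v',y_i\}\},\qquad s<i\le t .
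\]
A replacement preserves the levels of all other elements, so we may replace the blocks one after another. This proves the lemma.

\subsection{Proof of Lemma~\ref{search}}

\emph{1) Row maxima.} Let $\beta(a,\theta)$ be the smallest $b$ that maximizes $E_\theta(a,b)$. It is nonincreasing in $\theta$, by Lemma~\ref{levels}(i) applied to row $a$. It is nondecreasing in $a$, because $E_\theta(a+1,b)-E_\theta(a,b)$ is nondecreasing in $b$.

Given the response values at $\theta$, all $\beta(a,\theta)$ and all row maxima can be found in $O(\sigma)$ time. List the columns in decreasing order and sweep the rows in increasing order. Each row adds a constant to all entries, and each packet adds $p_j$ to the prefix $b\ge b_j$. Lemma~\ref{array} applies.

The smallest maximizer is $S(\theta)=(a_0,b_0)$, where $a_0$ is the first row attaining the overall maximum and $b_0=\beta(a_0,\theta)$.

\emph{2) Splitting.} A split at $\theta\in(\lambda,\mu)$ forms two children.
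\begin{itemize}
\item The upper child has the elements of $S(\theta)$, the packets with $a_j\le a_0$ and $b_j\le b_0$, and the range $[\theta,\mu]$.
\item The lower child has the other elements and packets, and the range $[\lambda,\theta]$. Its corners become $((a_j-a_0)^+,(b_j-b_0)^+)$.
\end{itemize}
Up to a shift of indices and a term independent of $(a,b)$, each child's overload is a restriction of \eqref{two}. The sets $S(\theta')$ are nested, so every element has the same canonical level in its child as in the parent.

Each child also inherits $\beta$. Indeed, $\beta(a,\theta')\le b_0$ when $a\le a_0$ and $\theta'\ge\theta$, while $\beta(a,\theta')\ge b_0$ when $a\ge a_0$ and $\theta'\le\theta$.

Elements and packets are never duplicated, and children without elements are dropped. We now choose the thresholds. In the rest of the proof, $\sigma$, $A$, $B$, $\lambda$ and $\mu$ refer to the current system.

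\emph{3) Removing breakpoints.} For each response, maintain the subarray of its distinct breakpoints in $(\lambda,\mu)$. If some subarray is nonempty, take the median of each nonempty one and weight it by the subarray's length. Split at the weighted median $\theta$ of these values. At least a quarter of the breakpoints are at most $\theta$, and at least a quarter are at least $\theta$. Each child therefore retains at most three quarters of them.

Locate $\theta$ in each subarray by scanning alternately from its two ends. This costs $O(1)$ plus a constant times the number of breakpoints on the smaller side. The element goes to only one child, so one of the two sides is discarded permanently. These scans thus cost $O(K)$ over the whole recursion, plus $O(1)$ per element per split. After $O(\log(2+K))$ splits along any branch, all responses are affine.

\emph{4) Fixing the row maxima.} Suppose now that the responses are affine. For a fixed row $a$, the right chain is a single chain with responses
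\begin{equation}\label{rowchain}
\psi_b^R(\theta)-\sum_{j:\,a_j\le a,\ b_j=b}p_j,\qquad b=1,\ldots,B .
\end{equation}
Let $\tau(a,b)$ be its canonical levels. Call the cell $(a,b)$ \emph{live} if $\lambda<\tau(a,b)<\mu$, or equivalently if
\[
\beta(a,\mu-)<b\le\beta(a,\lambda).
\]
Step~1 computes both bounds for all rows in $O(\sigma)$ time. For $\mu-$, represent an affine function by its value at $\mu$ and its negated slope, and compare lexicographically. In particular, we obtain the number $Z$ of live cells.

If $Z>0$, put
\[
g=\max\{1,\lfloor Z/(12B)\rfloor\},
\]
and sample the rows $0,g,2g,\ldots$. Any nondecreasing sequence $c_0,\ldots,c_A$ in $[0,B]$ satisfies
\[
\Big|\sum_ac_a-g\sum_{a:\,g\mid a}c_a\Big|\le gB .
\]
To see this, bound each term by the next sampled term or by $B$ for one direction, and by the preceding sampled term for the other.

Take any open subinterval $J$ of the range. Let $Z(J)$ count the cells with $\tau(a,b)\in J$, and let $Z_g(J)$ count those in sampled rows. The count in row $a$ is a difference of two values of $\beta(a,\cdot)$, each nondecreasing in $a$. Hence
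\begin{equation}\label{sample}
|Z(J)-gZ_g(J)|\le2gB .
\end{equation}
Since $g\ge Z/(24B)$, the sampled rows contain at most $26B$ live cells.

We can compute $\tau$ at all these cells in $O(\sigma)$ time. Sweep the rows while maintaining the sums in \eqref{rowchain}. At each sampled row, apply Lemma~\ref{chain}(a) to its live columns only. This restriction is valid because $\beta(a,\theta)$ stays between $\beta(a,\mu-)$ and $\beta(a,\lambda)$ for $\theta\in[\lambda,\mu)$.

Split at the median $\theta$ of the values found. By Step~2, the live cells of a child are cells of the parent with $\tau$ in $(\lambda,\theta)$ or in $(\theta,\mu)$, respectively. If $g=1$, each child has at most $Z/2$ live cells. If $g>1$, then $2gB\le Z/6$. By \eqref{sample}, the sample is nonempty and each child has at most
\[
\frac12\Big(Z+\frac Z6\Big)+\frac Z6=\frac{3Z}4
\]
live cells. Initially $Z\le\sigma(\sigma+1)$, so $O(\log(2+\sigma))$ further splits along any branch make $Z=0$.

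\emph{5) Finishing.} If $Z=0$, then $\beta(a,\theta)=\beta(a)$ is independent of $\theta\in[\lambda,\mu)$. Interleave the two chains in the following order: the right elements up to $\beta(0)$, left element $1$, the right elements up to $\beta(1)$, left element $2$, and so on. End with any remaining right elements.

Every set $(a,\beta(a))$, and hence every $S(\theta)$, is a prefix of this order. Restricting the family to prefixes therefore preserves the canonical levels. Subtract each packet's size from the response of the last element that the packet requires. The result is an affine single chain, which Lemma~\ref{chain}(a) solves in $O(\sigma)$ time.

\emph{6) Total time.} Apart from the $O(K)$ charge in Step~3, every node of the recursion takes time linear in its own number of elements and packets. Nodes at the same depth are disjoint. In terms of the initial $\sigma$ and $K$, the depth is $O(\log(2+\sigma+K))$. The bound follows.

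\subsection{Proof of Theorem~\ref{static}}

The hypothesis says that $\sum_{i\in S}\phi_i(\mu)\ge W(S)$ for all $S$. Every subinterval of epochs inherits this property. So does every merge system, since $\tilde\phi_i(\mu)=\phi_i(\mu)$. The base case returns a balanced level. In a merge, $v$ is balanced by Lemma~\ref{levels}(ii), and then $u$ is balanced by Lemma~\ref{merge}. Correctness follows by induction.

For the running time, first assign each packet to the smallest recursion interval containing its window. This takes $O(\log n)$ time per packet. For each epoch, maintain the total size of the already processed packets that start there, and of those that end there. These totals give the constants subtracted in \eqref{two}, so a merge never reads individual inner packets.

Consider a merge with $k$ epochs and $m$ crossing packets. The sorted order of $u^0$ is obtained by merging the lists of the two halves. Lemmas~\ref{compress} and~\ref{search} then find $v$ in time
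\[
O\big(k+(m+1+k/\log n)\log n\big)=O\big(k+(m+1)\log n\big).
\]
The epochs with $u_i=u_i^0$ keep their relative order. The others have $u_i=v_i$, and $v$ is monotone along each chain. Merging three sorted lists therefore sorts $u$ in $O(k)$ time.

Over all $N-1$ merges, the values of $k$ sum to $O(N\log N)$ and the values of $m$ sum to at most $M$. The total time is $O(n\log n)$.

Finally, take $\phi_i(\theta)=L_i\theta$ on $[0,G/\min_iL_i]$. At the top of this range, every nonempty set has capacity at least $G$. At the bottom, $V$ maximizes $E_0=W$. Lemma~\ref{levels}(iii) and Lemma~\ref{opt} show that the resulting loads are optimal. The algorithm never uses $Q$.

\subsection{Proof of Lemma~\ref{split}}

Let $F_t$ be the maximum of $E_\theta$ over the subsets of $\{1,\ldots,t\}$, with $F_{-1}=F_0=0$. Classify a subset by the last epoch $a\le t$ that it omits, with $a=0$ if it omits none. This gives
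\[
F_t=\max_{0\le a\le t}\big[F_{a-1}+E_\theta(\{a+1,\ldots,t\})\big].
\]
Keep the bracketed terms in a list indexed by $a$. To pass from $t-1$ to $t$, subtract $\phi_t(\theta)$ from all entries. For each packet with window $\{r,\ldots,t\}$, add $p_j$ to the prefix $a<r$. Then append $F_{t-1}$. After a bucket sort of the packets by deadline, Lemma~\ref{array} performs all of this in linear time. Tracing back the maximizing indices gives $H$. The upper and lower systems are also formed in linear time.

The upper system has the overload $E_{\theta'}(T)$ for $T\subseteq H$. The lower system has the overload $E_{\theta'}(T\cup H)-E_{\theta'}(H)$ for $T\subseteq V\setminus H$. Since $V$, $H$ and $\emptyset$ are maximizers at $\lambda$, $\theta$ and $\mu$, respectively, both systems are bracketed.

Concatenate balanced vectors of the two systems. For any $S$,
\[
x(S)\ge W(S\cap H)+W(S\cup H)-W(H)\ge W(S),
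\]
which is (B1).

For $\theta'\ge\theta$, the set $\{i:u_i>\theta'\}$ is the corresponding set of the upper system, so (B2) holds. For $\theta'<\theta$, it is $H\cup T$, where $T$ is the corresponding set of the lower system. Here $x(T)=W(H\cup T)-W(H)$, and $x(H)=W(H)$ by Lemma~\ref{levels}(iii). So (B2) holds again.

\subsection{Proof of Theorem~\ref{main}}

Since $\hat\phi_i(2q-1)=\bar x_i$, a positive overload at level $2q-1$ proves that \eqref{P} is infeasible. Otherwise $\emptyset$ is a maximizer there. Since $\hat\phi_i(0)=0$, the set $V$ is a maximizer at level $0$. The initial system is therefore bracketed.

By Lemma~\ref{split}, all later systems are bracketed too. Each final system has a range between consecutive integers, where the responses are affine. Theorem~\ref{static} gives it a balanced vector. By Lemma~\ref{split}, these concatenate to a balanced vector of the initial system. Lemma~\ref{levels}(iii) gives $x(V)=G$, and Lemma~\ref{opt}, with the price $w(\hat u(\theta))$, gives optimality.

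Sorting the breakpoints takes $O(n\log n)$ time. The bisection has depth $O(\log n)$, and systems at the same depth share no epoch or packet. Each depth thus costs $O(n)$. The final systems are also disjoint, so the calls to Algorithm~1 cost $O(n\log n)$ in total. Earliest-deadline-first service is computed within the same bound.

\subsection{Proof of Theorem~\ref{lower}}

Given reals $a_1,\ldots,a_M$, create unit packets with time windows $[a_j,a_j+1]$. If $|a_i-a_j|\ge1$ for all $i\ne j$, strict convexity forces each packet to be sent at rate $1$. Otherwise, two packets must be sent within a total time less than $2$, and every schedule uses a rate above $1$.

One pass through the output therefore decides membership in
\[
\{a\in\mathbb{R}^M:\ |a_i-a_j|\ge1\ \text{for all }i\ne j\}.
\]
This set has $M!$ connected components. By \cite{BenOr}, an algebraic computation tree deciding a subset of $\mathbb{R}^M$ with $c$ components has depth $\Omega(\log c-M)$. The theorem follows.

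\end{document}
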